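\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper, total={6.25in, 8.75in}]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\Si}{\boldsymbol\Sigma}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\hSi}{\hat{\boldsymbol\Sigma}}
\newcommand{\hOm}{\hat{\boldsymbol\Omega}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bI}{{\bf I}}
\newcommand{\bM}{{\bf M}}
\newcommand{\bX}{{\bf X}}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\om}{\omega}

\begin{document}

\begin{center}
{\bf\Large A Short Proof of Error Bounds for High Dimensional Covariance and
Precision Estimation with Structural Zeros}\\[0.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Microbiome samples contain structural zeros, that is, taxa which are truly
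absent from a specimen. Kaul, Davidov and Peddada (2016) proposed a
conditionally Gaussian model for such data and obtained convergence rates for
a thresholded covariance estimator and an $\ell_1$ minimization estimator of
the precision matrix. We give a short and complete proof of both theorems, with
explicit constants. One rotation turns each entry of the re-normalized sample
covariance matrix, estimated means included, into an average of independent
Gaussian products. A single Chernoff argument then controls the entry, and each
theorem follows by summing a scalar inequality. No concentration inequality or
earlier analysis of the estimators is assumed.
\end{abstract}
\noindent{\bf Keywords:} Structural zeros, Missing data, Helmert
transformation, Thresholding, $\ell_1$ minimization.

\section{Introduction}

A microbiome study records the abundances of $d$ taxa in $n$ specimens, where
$d$ may be much larger than $n$ and the set of taxa present changes from one
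specimen to the next. To estimate the covariance matrix $\Si$ or the precision
matrix $\Om=\Si^{-1}$, it is natural to compute each mean from the specimens
that contain the taxon, and each covariance from those that contain both taxa.
The resulting matrix $\hSi$ can then be regularized as for complete data, by
thresholding [Bickel and Levina, 2008, and Rothman, Levina and Zhu, 2009] or by
constrained $\ell_1$ minimization [Cai, Liu and Luo, 2011].

Kaul, Davidov and Peddada (2016), henceforth KDP, showed that both procedures
retain their complete data rates. The difficulty is that an entry of $\hSi$
involves three different random sets of specimens, one for the average and one
for each mean. KDP expand the entry into four terms. They treat the first by
polarization, a quoted exponential moment bound and Hoeffding's inequality, and
the others by further deviation bounds for sample means. For the passage from
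$\hSi$ to the final estimators they refer to the proofs of Rothman, Levina and
Zhu and of Cai, Liu and Luo.

Closely related bounds appear in the missing data literature. Kolar and Xing
(2012) treat components that are missing independently. Cai and Zhang (2016,
Lemma 2.1) bound submatrices of the same $\hSi$ given the missing pattern, and
their result contains our conditional bound (\ref{cond}) up to constants. Park,
Wang and Lim (2021) allow dependent missingness, and handle the unknown mean in
a weighted estimator through a longer expansion and a bilinear Hanson--Wright
inequality. The last two papers cover sub-Gaussian data. Our argument uses the
Gaussian assumption of KDP in an essential way.

In this paper we prove the two theorems of KDP without separating the estimated
means from the data. On the specimens containing both taxa, centering changes
the relevant covariance matrices only by multiples of ${\bf 1}{\bf 1}^T$, even
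though the two means come from different specimens. The Helmert transformation,
classical for complete samples [Anderson, 2003, Section 3.3], therefore still
produces independent summands, and the centering affects only one of them. This
removes the expansion, the remainder terms and all deviation bounds for means.
For the precision matrix, one scalar inequality replaces the division of each
column into large and small entries. These two steps are the simplifications
offered here. The rates are not new, and the remaining steps are standard ones,
which we write out and credit.

\section{Notations and Framework}

For a $d\times d$ matrix $\bA=[a_{ij}]$, $d\ge2$, write
$\|\bA\|_\infty=\max_{i,j}|a_{ij}|$, $\|\bA\|_1=\sum_{i,j}|a_{ij}|$ and
$\|\bA\|_{L_1}=\max_j\sum_i|a_{ij}|$. The spectral and Frobenius norms are
$\|\bA\|_2$ and $\|\bA\|_F$, and ${\bf 1}$ is a vector of ones. For symmetric
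$\bA$ and arbitrary $\bB$ we have the elementary bounds
\begin{equation}\label{norms}
\|\bA\|_2\le\|\bA\|_{L_1},\qquad
\|\bA\bB\|_\infty\le\min\big\{\|\bA\|_\infty\|\bB\|_{L_1},\
\|\bA\|_{L_1}\|\bB\|_\infty\big\}.
\end{equation}

The model is that of KDP. Specimen $i$ has a random pattern
$\bM_i\in\{0,1\}^d$, and $A_i=\{l:M_{il}=1\}$ lists the components present in
its data vector $\bX_i$. The pairs $(\bM_i,\bX_i)$, $1\le i\le n$, are
independent, and
\begin{equation}\label{model}
(X_{il})_{l\in A_i}\mid\bM_i\ \sim\
{\cal N}\big(\boldsymbol\mu_{A_i},\Si_{A_iA_i}\big),
\end{equation}
where $\boldsymbol\mu$ and the symmetric matrix $\Si=[\si_{lm}]$ are unknown.
Thus, given $\bM=(\bM_1,\dots,\bM_n)$, the specimens are independent with the
laws (\ref{model}). The law of $\bM_i$ may vary with $i$, for instance through
non-random covariates, and its coordinates may be dependent. It is restricted
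only by the following condition, which combines the two parts of KDP's (A1).

\begin{description}
\item[(A1)] For some $\delta>0$ and all $1\le l,m\le d$, including $l=m$,
\[
\frac1n\sum_{i=1}^nP(l,m\in A_i)\ge\delta.
\]
\end{description}
We put $n(l,m)=\{i:l,m\in A_i\}$ and $n(l)=n(l,l)$.

\section{Estimation of the Covariance and Precision Matrices}

The results concern bounded variances and two classes of approximately sparse
matrices. Let $0\le q<1$, with the convention $0^0=0$.

\begin{description}
\item[(A2)] We have $\si_{ll}\le K$ for all $l$, together with one of the
following:
\begin{align*}
\text{(i)}\quad&\max_j\sum_i|\si_{ij}|^q\le s_0(d);\\
\text{(ii)}\quad&\Om=\Si^{-1}=[\om_{ij}]\succ0,\quad\|\Om\|_{L_1}\le L,\quad
\max_j\sum_i|\om_{ij}|^q\le s_0(d).
\end{align*}
\end{description}

The re-normalized sample covariance matrix $\hSi=[\hat\si_{lm}]$ is given by
\[
\hat\mu^l=\frac1{|n(l)|}\sum_{i\in n(l)}X_{il},\qquad
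\hat\si_{lm}=\frac1{|n(l,m)|}\sum_{i\in n(l,m)}
(X_{il}-\hat\mu^l)(X_{im}-\hat\mu^m),
\]
an empty average being zero. Fix any $\tau>0$ and set
\[
r=\sqrt{\frac{32(2+\tau)\log d}{\delta n}}.
\]
All the probability needed in the paper is contained in the next lemma. It is
proved in the Appendix, as are the two theorems.

\begin{lem}\label{max}
Assume (\ref{model}), {\bf (A1)} and $\si_{ll}\le K$ for all $l$. Then, for
$0<t\le1$,
\[
P\big(\|\hSi-\Si\|_\infty>Kt\big)\le3d^2\exp(-\delta nt^2/32).
\]
In particular, if $r\le1$, then $\|\hSi-\Si\|_\infty\le Kr$ with probability at
least $1-3d^{-\tau}$.
\end{lem}

Lemma 3.1 of KDP is printed with no restriction on $(\log d)/n$, but one is
needed. For complete data with $\Si=\bI$ and $n=2$, the $2\hat\si_{ll}$ are
independent $\chi^2_1$ variables, whose maximum has order $\log d$ rather than
$\sqrt{\log d}$. The restriction $r\le1$ causes no loss in either theorem.

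\subsection{Covariance Matrix}

Let $s_\la$ be a generalized thresholding operator in the sense of Rothman,
Levina and Zhu (2009), applied to matrices entry by entry. We use only two of
its properties:
\begin{equation}\label{thr}
s_\la(x)=0\ \text{ for }|x|\le\la,\qquad|s_\la(x)-x|\le\la\ \text{ for all }x.
\end{equation}

\begin{thm}\label{cov}
Assume (\ref{model}), (\ref{thr}), {\bf (A1)} and {\bf (A2)} with (i). If
$r\le1$ and $\la\ge2Kr$, then with probability at least $1-3d^{-\tau}$,
\[
\|s_\la(\hSi)-\Si\|_2\le3s_0(d)\la^{1-q}.
\]
\end{thm}

If $\la=K'\sqrt{(\log d)/n}=o(1)$ with $K'$ large enough, then $\la\ge2Kr$ and
$r\to0$. We recover Theorem 3.1 of KDP, uniformly over their class.

\subsection{Precision Matrix}

Following Cai, Liu and Luo (2011), let $\bB=[b_{ij}]$ be any solution of
\begin{equation}\label{clime}
\min\|\bB\|_1\quad\text{subject to}\quad\|\hSi\bB-\bI\|_\infty\le\la.
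\end{equation}
For $i\le j$, let $\hat\om_{ij}=\hat\om_{ji}$ be whichever of $b_{ij}$ and
$b_{ji}$ is smaller in absolute value, with ties broken arbitrarily, and put
$\hOm=[\hat\om_{ij}]$.

\begin{thm}\label{prec}
Assume (\ref{model}), {\bf (A1)} and {\bf (A2)} with (ii), and let
$\la\ge KLr$. With probability at least $1-3d^{-\tau}$, the program
(\ref{clime}) has a solution, and every solution satisfies
\begin{align*}
\textnormal{(i)}\quad&\|\hOm-\Om\|_\infty\le2L\la,\\
\textnormal{(ii)}\quad&\|\hOm-\Om\|_2\le2s_0(d)(2L\la)^{1-q},\\
\textnormal{(iii)}\quad&d^{-1}\|\hOm-\Om\|_F^2\le2s_0(d)(2L\la)^{2-q}.
\end{align*}
\end{thm}

No relation between $n$ and $d$ is required. Taking
$\la=c_0\sqrt{(\log d)/n}$ with $c_0$ large enough gives Theorem 3.2 of KDP.
The next two remarks compare the statements and are not used in the proofs.

\begin{rem}\rm
KDP require $\|\Om\|_1\le K$, which implies our norm condition with $L=K$. They
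also print the exponents $1-q$ and $2-q$ outside a bracket containing $s_0(d)$,
whereas we place them as Cai, Liu and Luo do. The literal form follows as well.
Indeed, $\|\Om\|_1\le K$ and $\om_{ll}\ge1/\si_{ll}\ge1/K$ force $d\le K^2$.
The smallest admissible $s_0(d)$ then lies in $[K^{-q},K^{2+q}]$, so its
exponent affects only the constants.
\end{rem}

\begin{rem}\rm
The bound $\si_{ll}\le K$ occurs in KDP's (A2) and in the lemma on which their
Theorem 3.2 rests, but it is not repeated in that theorem. It cannot be
omitted. Take complete data, $d=n$ and
$\Om={\rm diag}(1,\epsilon^2,\dots,\epsilon^2)$ with $n\epsilon^2\le1$, so that
$\|\Om\|_1\le2$. The centered data columns are
${\bf g}_1,{\bf g}_2/\epsilon,\dots,{\bf g}_n/\epsilon$, where the ${\bf g}_j$
are independent standard Gaussian vectors in the $(n-1)$-dimensional space
${\bf 1}^\perp$. Almost surely ${\bf g}_1=\sum_{j\ge2}\alpha_j{\bf g}_j$, with
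coefficients free of $\epsilon$. Any feasible $\bB$ then satisfies
\[
1-\la\le(\hSi\bB)_{11}=\epsilon\sum_{j\ge2}\alpha_j(\hSi\bB)_{j1}
\le\epsilon\la\sum_{j\ge2}|\alpha_j|.
\]
For any $n\ge2$ and $\la<1$, the probability that (\ref{clime}) is feasible
therefore tends to zero with $\epsilon$.
\end{rem}

\section{Appendix}

We start with the exact representation behind Lemma \ref{max}. Gaussian vectors
may be degenerate, so the case $l=m$ is included.

\begin{lem}\label{rot}
Assume (\ref{model}). Fix $l,m$, condition on $\bM$, and suppose that
$N=|n(l,m)|\ge1$. Then
\[
N\hat\si_{lm}=\sum_{k=1}^NU_kV_k,
\]
where the $(U_k,V_k)$ are independent centered Gaussian pairs with
$EU_k^2\le\si_{ll}$ and $EV_k^2\le\si_{mm}$ for all $k$, and
$EU_kV_k=\si_{lm}$ for $k<N$.
\end{lem}

\noindent{\bf Proof of Lemma \ref{rot}.}
The residual vectors ${\bf R}_a=(X_{ia}-\hat\mu^a)_{i\in n(l,m)}$,
$a\in\{l,m\}$, are centered and jointly Gaussian. Each specimen in $n(l,m)$
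enters $\hat\mu^a$ with the same weight $1/|n(a)|$. Hence, for
$a,b\in\{l,m\}$,
\[
{\rm Cov}({\bf R}_a,{\bf R}_b)=\si_{ab}\big(\bI-c_{ab}{\bf 1}{\bf 1}^T\big),
\qquad c_{ab}=\frac1{|n(a)|}+\frac1{|n(b)|}-\frac{|n(a,b)|}{|n(a)|\,|n(b)|}.
\]
Let ${\bf H}$ be an $N\times N$ orthogonal matrix with last row
${\bf 1}^T/\sqrt N$. Then
\[
{\rm Cov}({\bf H}{\bf R}_a,{\bf H}{\bf R}_b)
=\si_{ab}\,{\rm diag}(1,\dots,1,1-Nc_{ab}).
\]
Put ${\bf U}={\bf H}{\bf R}_l$ and ${\bf V}={\bf H}{\bf R}_m$, so that
${\bf U}^T{\bf V}={\bf R}_l^T{\bf R}_m=N\hat\si_{lm}$. The displayed matrices
are diagonal, so the pairs $(U_k,V_k)$ are independent. Their moments can be
read off the diagonals, since $c_{aa}=1/|n(a)|>0$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{max}.}
Rescale so that $K=1$. Let $U,V$ be centered Gaussian variables with variances
at most one. By Cauchy--Schwarz,
$E|UV|^j\le1\cdot3\cdots(2j-1)\le2^{j-1}j!$ for $j\ge1$. So, for
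$|\theta|\le1/4$,
\begin{equation}\label{mgf}
Ee^{\theta UV}\le1+\theta\,EUV+\sum_{j\ge2}2^{j-1}|\theta|^j
\le\exp\big(\theta\,EUV+4\theta^2\big).
\end{equation}
Fix $l,m$ and let $N=|n(l,m)|$. When $N\ge1$, multiply (\ref{mgf}) over the
pairs of Lemma \ref{rot}. Only the last product can have a mean different from
$\si_{lm}$, and the difference is at most $2$. Thus
\[
E\big[e^{\theta N(\hat\si_{lm}-\si_{lm})}\mid\bM\big]
\le e^{2|\theta|+4N\theta^2}.
\]
Markov's inequality with $\theta=\pm t/8$ gives
\begin{equation}\label{cond}
P\big(|\hat\si_{lm}-\si_{lm}|>t\mid\bM\big)
\le2e^{t/4-Nt^2/16}\le3e^{-uN},\qquad u=t^2/16,
\end{equation}
and this is trivially true when $N=0$. Now $N$ is a sum of independent
indicators with means $p_i=P(l,m\in A_i)$, and $1-e^{-u}\ge u/2$. By
{\bf (A1)},
\begin{equation}\label{count}
Ee^{-uN}=\prod_{i=1}^n\big\{1-p_i(1-e^{-u})\big\}
\le\prod_{i=1}^ne^{-p_iu/2}\le e^{-\delta nt^2/32}.
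\end{equation}
Take expectations in (\ref{cond}) and sum over the $d^2$ pairs
$(l,m)$.\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{cov}.}
By Lemma \ref{max}, $\|\hSi-\Si\|_\infty\le\la/2$ with the stated probability.
On this event (\ref{thr}) shows that $|s_\la(\hat\si_{ij})-\si_{ij}|$ is always
at most $3\la/2$, and equals $|\si_{ij}|$ if $|\si_{ij}|\le\la/2$. Hence
\[
|s_\la(\hat\si_{ij})-\si_{ij}|\le3\min\{|\si_{ij}|,\la/2\}
\le3|\si_{ij}|^q\la^{1-q}.
\]
Sum over $i$ and apply (\ref{norms}).\hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{prec}.}
We first show that, with the stated probability, a solution exists and every
solution satisfies
\begin{equation}\label{two}
\sum_i|b_{ij}|\le\sum_i|\om_{ij}|\ \text{ for all }j,\qquad
\|\bB-\Om\|_\infty\le2L\la.
\end{equation}
If $\la\ge1$, the only solution is $\bB=0$ and (\ref{two}) is immediate. If
$\la<1$, then $r<1$ because $1=(\Si\Om)_{11}\le KL$. By Lemma \ref{max} we may
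then work on the event $\|\hSi-\Si\|_\infty\le\la/L$. Since
$\hSi\Om-\bI=(\hSi-\Si)\Om$, the matrix $\Om$ is feasible by (\ref{norms}), so
a solution $\bB$ exists. Replacing a column of $\bB$ by that of $\Om$ preserves
feasibility. Minimality therefore gives the first part of (\ref{two}), and with
it $\|\bB\|_{L_1}\le L$. The second part follows from (\ref{norms}) and
\[
\bB-\Om=\Om\big\{(\hSi\bB-\bI)-(\hSi-\Si)\bB\big\}.
\]

Both parts of (\ref{two}) pass to $\hOm$, because
$|\hat\om_{ij}|\le|b_{ij}|$, $\hat\om_{ij}\in\{b_{ij},b_{ji}\}$ and $\Om$ is
symmetric. This proves (i). Next, for real $x$ and $y$,
\begin{equation}\label{scalar}
|x-y|\le|x|-|y|+2\min\{|y|,|x-y|\},
\end{equation}
since for either value of the minimum this is the triangle inequality. Take
$x=\hat\om_{ij}$ and $y=\om_{ij}$, and sum over $i$. The terms $|x|-|y|$ have a
nonpositive sum, so by (i),
\[
\sum_i|\hat\om_{ij}-\om_{ij}|\le2\sum_i\min\{|\om_{ij}|,2L\la\}
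\le2s_0(d)(2L\la)^{1-q}.
\]
Now (ii) follows from (\ref{norms}), and (iii) from
$\|\bA\|_F^2\le d\,\|\bA\|_\infty\|\bA\|_{L_1}$.\hfill$\Box$

\begin{rem}\rm
The series bound (\ref{mgf}) is the usual one in proofs of Bernstein's
inequality; see Park, Wang and Lim (2022, Lemma 3) for a version for products.
Averaging a conditional tail bound over $\bM$ is taken from KDP, with the
familiar Chernoff product (\ref{count}) in place of their use of Hoeffding's
inequality. The deduction of Theorem \ref{cov} is the textbook one [Wainwright,
2019, Section 6.5]. The feasibility argument for (\ref{two}) is adapted from
Theorem 6 of Cai, Liu and Luo (2011), where the bound corresponding to (ii) is
$2(1+2^{1-q}+3^{1-q})s_0(d)(4L\la)^{1-q}$. Inequality (\ref{scalar}) is a
coordinatewise form of the cone inequality for $\ell_1$ minimizers [Cand\`es,
Romberg and Tao, 2006].
\end{rem}

\section*{References}

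\begin{enumerate}
\itemsep -0.02in

\item Anderson, T.W. (2003). An Introduction to Multivariate Statistical
Analysis, 3rd ed. {\it Wiley, Hoboken}.

\item Bickel, P. and Levina, E. (2008). Covariance regularization by
thresholding. {\it Annals of Statistics} {\bf 36}, 2577--2604.

\item Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization
approach to sparse precision matrix estimation. {\it J. Amer. Statist. Assoc.}
{\bf 106}, 594--607. arXiv:1102.2233.

\item Cai, T. and Zhang, A. (2016). Minimax rate-optimal estimation of
high-dimensional covariance matrices with incomplete data. {\it J. Multivariate
Anal.} {\bf 150}, 55--74. arXiv:1605.04358.

\item Cand\`es, E., Romberg, J. and Tao, T. (2006). Stable signal recovery from
incomplete and inaccurate measurements. {\it Comm. Pure Appl. Math.} {\bf 59},
1207--1223.

\item Kaul, A., Davidov, O. and Peddada, S.D. (2016). Analysis of high
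dimensional compositional data containing structural zeros with applications to
microbiome data. arXiv:1605.06193. Our comparisons refer to this version. A
journal version appeared as: Structural zeros in high-dimensional data with
applications to microbiome studies, {\it Biostatistics} {\bf 18} (2017).

\item Kolar, M. and Xing, E.P. (2012). Estimating sparse precision matrices
from data with missing values. {\it Proc. 29th International Conference on
Machine Learning}.

\item Park, S., Wang, X. and Lim, J. (2021). Estimating high-dimensional
covariance and precision matrices under general missing dependence.
{\it Electron. J. Statist.} {\bf 15}, 4868--4915.

\item Park, S., Wang, X. and Lim, J. (2022). Sparse Hanson--Wright inequality
for a bilinear form of sub-Gaussian variables. arXiv:2209.05685.

\item Rothman, A., Levina, E. and Zhu, J. (2009). Generalized thresholding of
large covariance matrices. {\it J. Amer. Statist. Assoc.} {\bf 104}, 177--186.

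\item Wainwright, M.J. (2019). High-Dimensional Statistics: A Non-Asymptotic
Viewpoint. {\it Cambridge University Press}.

\end{enumerate}

\end{document}
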